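\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tow}{\operatorname{tow}}

\begin{document}

\title{\textbf{On the best local minimizer of R\'enyi's pseudodistance in contaminated high-dimensional linear regression models}}
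\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oracle properties known for non-concave penalized regression with R\'enyi's pseudodistance state that some local minimizer is close to the true parameter. In this paper we determine how close it can be guaranteed to be when a fraction $\eps$ of the data is arbitrary, for Gaussian covariates and errors and a fixed tuning parameter $\alpha>0$. The population loss has a local minimizer under every contamination if and only if $\eps<2/(2+3\sqrt3\,\alpha\sqrt{1+\alpha})$, and then one of them lies in a ball of explicit radius, of order $\sqrt\eps$. With enough covariates this radius is exact: the outliers can confine \emph{all} local minimizers to an arbitrarily small neighborhood of any prescribed point inside the ball. We extend these results to the SCAD and MCP estimators with nonpolynomial dimensionality. The extension assumes a minimum signal condition and a suitably vanishing regularization parameter, and it concerns sparse displacements and solutions with bounded bias and nondegenerate scale. Finally, when the error variance is known, the best local minimizer of the population loss has finite maximum bias for every $\eps<1$ in every fixed dimension $p$. For $\eps>1/(1+\sqrt{1+\alpha})$, however, this bias is at least a tower of exponentials of height $p-O(1)$.
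\end{abstract}

\section{Introduction}

Let us consider the linear regression model (LRM)
\begin{equation}
Y_i=\bX_i^T\be_0+U_i,\qquad \bX_i\sim\mathcal N_p(\zero,\bS),\quad U_i\sim\mathcal N(0,\sigma_0^2),\label{model}
\end{equation}
where $\bS$ is positive definite and $U_i$ is independent of $\bX_i$. For sparse $\be_0$, Castilla et al. (2020) estimate $(\be_0,\sigma_0)$ through the objective function
\begin{equation}
Q_{n,\lambda}^\alpha(\be,\sigma)=-\sigma^{-\frac{\alpha}{\alpha+1}}\frac1n\sum_{i=1}^n\exp\left(-\frac{\alpha(y_i-\bx_i^T\be)^2}{2\sigma^2}\right)+\sum_{j=1}^pp_\lambda(|\beta_j|).\label{Q}
\end{equation}
The first term is the loss function based on R\'enyi's pseudodistance (RP), and $p_\lambda$ is a penalty such as SCAD or MCP. The result is called the minimum non-concave penalized RP estimator (MNPRPE).

The function (\ref{Q}) has no global minimum, as can be seen by fitting one observation exactly and letting $\sigma\to0$. Accordingly, the oracle theorems of Castilla et al. (2020) state that, for clean data, \emph{there exists} a local minimizer close to $(\be_0,\sigma_0)$. They treat robustness separately, through the influence function and simulations. It is natural to ask how far the oracle theorems extend to contaminated data. Does a local minimizer still exist, and how close to $\be_0$ is the best one?

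The RP goes back to Jones et al. (2001). Under the name of $\gamma$-divergence, Fujisawa and Eguchi (2008) and Kawashima and Fujisawa (2017) showed that it produces a small bias under heavy contamination, provided that the outliers lie in the tail of the model. Jana et al. (2025) bounded the breakdown point of the related density power divergence in regression, for contaminations that are asymptotically singular to the model. Nikai and Muroya (2026) studied the existence and breakdown of global minimizers of the penalized $\gamma$-divergence for precision matrices. Upper bounds for local minimizers of redescending losses can be found in Loh (2017), Zhang et al. (2019) and Hammouda et al. (2025). In these three papers the outliers affect the response, or else their leverage is controlled.

The closest earlier work is the theory of maximum bias. Martin et al. (1989) obtained the maximum bias of S-estimators, and Berrendero et al. (2007) treated MM-estimators and constrained M-estimators; see also Yohai and Zamar (1993) for the order $\sqrt\eps$. These results concern \emph{global} minimizers, possibly under a constraint. Their least favorable contamination is a cluster of extreme leverage, which creates a deeper minimum far from $\be_0$ but leaves a local minimum close to $\be_0$. Therefore it gives no lower bound for our question.

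In this paper we remove all the good local minimizers at once. We obtain the exact contamination level up to which a local minimizer exists, and the exact maximum bias of the best one as $p\to\infty$. The upper bound adapts the comparison of objective values used in the papers just cited. The lower bound arranges the outliers in chains, so that fitting one of them helps to fit the next. This mechanism is borrowed from spatial coupling in coding theory (Kudekar et al., 2011), and we use a version of the shift argument of Yedla et al. (2014). For known $\sigma_0$ we also show that the dimension is essential. In fixed dimension the best local minimizer never breaks down, but beyond the classical breakdown point its maximum bias grows at least like a tower of exponentials in $p$. To our knowledge these results are new.

Section 2 contains the definitions. Section 3 deals with the population loss and Section 4 with the MNPRPE. Section 5 gives some numerical values. All the proofs are presented in the Appendix.

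\section{The RP loss function under contamination}

\subsection{The local maximum bias}

Throughout the paper $\alpha>0$ and $0<\eps<1$ are fixed, and we denote
\[
\kappa=\frac{\alpha}{\alpha+1},\qquad \omega=\frac{\eps}{1-\eps},\qquad w(u)=\exp(-u^2/2),\qquad \psi(u)=uw(u).
\]
Let $G_0$ be the distribution of $(\bX,Y)$ under (\ref{model}), and let $H$ be any distribution on $\R^{p+1}$. The RP loss at $G=(1-\eps)G_0+\eps H$ is
\[
L_G^\alpha(\be,\sigma)=-\sigma^{-\kappa}\int w\left(\sqrt\alpha\,\frac{y-\bx^T\be}{\sigma}\right)dG(\bx,y).
\]
We shall identify $(\be,\sigma)$ with its standardized version
\[
\bb=\bS^{1/2}(\be-\be_0)/\sigma_0,\qquad h=\sigma/(\sigma_0\sqrt\alpha).
\]
The Euclidean norm $\|\bb\|$ is the usual invariant measure of bias.

\begin{definition}
The local maximum bias in dimension $p$ is
\[
B_{\alpha,p}(\eps)=\sup_H\,\inf\{\|\bb\|:(\be,\sigma)\text{ is a local minimizer of }L_G^\alpha\},
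\]
with $\inf\emptyset=\infty$. For known error variance, $\overline B_{\alpha,p}(\eps)$ is defined in the same way from the local minimizers of $\be\mapsto L_G^\alpha(\be,\sigma_0)$.
\end{definition}

The infimum selects the local minimizer with knowledge of $\be_0$. Hence a lower bound for these quantities applies to every algorithm that returns a local minimizer, whatever its starting point. An upper bound is an existence statement, and it may hold even for $\eps>1/2$.

\subsection{The critical contamination and the critical radius}

We define
\begin{equation}
\eps_\alpha=\frac{2}{2+3\sqrt3\,\alpha\sqrt{1+\alpha}}.\label{eps}
\end{equation}
For $\eps<\eps_\alpha$, let $t\in(0,2/3)$ be the solution of $t\sqrt{1-t}=\omega\alpha\sqrt{1+\alpha}$, and define $B_\alpha(\eps)>0$ by
\begin{equation}
1+B_\alpha(\eps)^2=(1-t)^{1/\alpha}\left(1+\frac t\alpha\right)^{3+2/\alpha}.\label{B}
\end{equation}
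It is shown in Section \ref{comp} that
\begin{equation}
B_\alpha(\eps)^2\geq\frac{2(1+\alpha)^{3/2}}{\alpha}\,\omega\geq3\sqrt3\,\eps,\label{sqrt}
\end{equation}
and that the ratio of the first two terms tends to one as $\eps\to0$.

\section{Maximum bias of the minimum RP functional}

\subsection{Unknown error variance}

The first result characterizes existence.

\begin{theorem}\label{T1}
Let $p\geq1$.
\begin{enumerate}
\item[i)] If $\eps<\eps_\alpha$, then for every $H$ the loss $L_G^\alpha$ has a local minimizer with $\|\bb\|\leq B_\alpha(\eps)$ and $\sigma^2>\alpha\sigma_0^2/(2+3\alpha)$.
\item[ii)] If $\eps\geq\eps_\alpha$ and $H$ is the point mass at the origin, then $L_G^\alpha$ has no local minimizer.
\end{enumerate}
\end{theorem}

Since $\eps_{1/3}=1/2$, a local minimizer survives every minority of outliers if and only if $\alpha\leq1/3$. Our main result shows that, in high dimension, no set smaller than the ball of Theorem \ref{T1} will do, apart from taking closures.

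\begin{theorem}\label{T2}
Let $\eps<\eps_\alpha$, $0<r<B_\alpha(\eps)$ and $\eta>0$. There exists $p_0=p_0(\alpha,\eps,r,\eta)$ with the following property. For every $p\geq p_0$ and every $\bv\in\R^p$ with $\|\bv\|=r$, there is a finitely supported $H$ such that every local minimizer of $L_G^\alpha$ satisfies $\|\bb-\bv\|\leq\eta$. Consequently,
\[
\lim_{p\to\infty}B_{\alpha,p}(\eps)=B_\alpha(\eps).
\]
\end{theorem}

\begin{remark}
A cluster of leverage points typically leaves two local minima, one that fits the cluster and one that ignores it. We replace the cluster by a long chain of points whose covariates change slowly, and we give a little extra mass to the first point. Every stationary point must then nearly fit the first point. The fit propagates along the whole chain whenever fitting the chain lowers the loss. This is where many dimensions are used.
\end{remark}

\subsection{Known error variance}

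For $\sigma=\sigma_0$ the RP loss reduces to the exponential squared, or Welsch, loss (Wang et al., 2013). Let
\[
g(r)=(1+\alpha+\alpha r^2)^{-1/2},\qquad \overline\eps_\alpha=\frac{1}{1+\sqrt{1+\alpha}}<\frac12,
\]
and define $\tow(0)=1$ and $\tow(j+1)=\exp(\tow(j))$.

\begin{theorem}\label{T3}
For known error variance the following statements hold.
\begin{enumerate}
\item[i)] $\overline B_{\alpha,p}(\eps)<\infty$ for every $p\geq1$ and every $\eps<1$.
\item[ii)] If $\eps<\overline\eps_\alpha$, then $\overline B_{\alpha,p}(\eps)\leq g^{-1}(g(0)-\omega)$, with equality in the limit $p\to\infty$.
\item[iii)] If $\eps>\overline\eps_\alpha$, there exists $p_0=p_0(\alpha,\eps)$ such that
\[
\overline B_{\alpha,p}(\eps)\geq\tow(p-p_0)\qquad\text{for all }p\geq p_0.
\]
\end{enumerate}
\end{theorem}

The bound in ii) is the classical maximum bias of the global minimizer (see Section 3.1 of Berrendero et al., 2007), and $\overline\eps_\alpha$ is the point where it becomes infinite. Thus, for $\eps>\overline\eps_\alpha$, some local minimizer remains within a distance that does not depend on the outliers. However, no fixed number of iterated exponentials of $p$ bounds this distance.

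\section{Asymptotic properties for the MNPRPE under contamination}

We now return to (\ref{Q}), and allow $p$, $\be_0$, $\bS$ and $\lambda$ to depend on $n$. Let $\mathcal S$ be the support of $\be_0$, $\mathcal N$ its complement, $s=|\mathcal S|$ and $d_n=\min_{j\in\mathcal S}|\beta_{0j}|/2$. We shall assume the following conditions.

\begin{enumerate}
\item[(C1)] $p_\lambda$ is the SCAD or MCP penalty, with a fixed concavity parameter $a_*>2$ or $a_*>1$, respectively.
\item[(A1)] The sample contains $n_0$ independent observations from $G_0$, where $n_0$ is nonrandom and $n_0/n\to1-\eps$. The other observations, called outliers, are arbitrary. The value $\sigma_0$ is fixed, and the eigenvalues of $\bS$ are bounded away from $0$ and $\infty$.
\item[(A2)] $p\to\infty$, $s=o(n)$, $\lambda\to0$ and $d_n\gg\lambda\gg\sqrt{\log p/n}$.
\end{enumerate}

Note that (A2) allows nonpolynomial dimensionality. We call $(\be,\sigma)$ a stationary point if $\partial Q_{n,\lambda}^\alpha/\partial\sigma=0$ and the gradient of the loss with respect to $\be$ is $-\bze$. Here $\zeta_j=p_\lambda'(|\beta_j|)\operatorname{sgn}(\beta_j)$ if $\beta_j\neq0$, and $|\zeta_j|\leq\lambda$ otherwise. Every local minimizer is a stationary point. To exclude solutions that have already broken down, we consider
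\[
\Theta_K=\{(\be,\sigma):\|\bb\|\leq K,\ 1/K\leq h\leq K\},\qquad K>1.
\]

\begin{theorem}\label{T4}
Assume (C1), (A1) and (A2), and fix $\eta>0$ and $K>1$.
\begin{enumerate}
\item[i)] Let $\eps<\eps_\alpha$. There exists $K_0=K_0(\alpha,\eps)$ such that, with probability tending to one and simultaneously for all values of the outliers, $Q_{n,\lambda}^\alpha$ has a local minimizer in $\Theta_{K_0}$ with $\|\bb\|\leq B_\alpha(\eps)+\eta$.
\item[ii)] Let $\eps<\eps_\alpha$. Suppose that $\be^*$ differs from $\be_0$ in a bounded number of coordinates, and that $\bv=\bS^{1/2}(\be^*-\be_0)/\sigma_0$ has a fixed norm $r\in(0,B_\alpha(\eps))$. Then there exist nonrandom outliers such that, with probability tending to one, every stationary point in $\Theta_K$ satisfies $\|\bb-\bv\|\leq\eta$.
\item[iii)] Let $\eps>\eps_\alpha$ and place all the outliers at the origin. Then, with probability tending to one, there is no stationary point in $\Theta_K$.
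\end{enumerate}
These statements hold simultaneously for all $\lambda$ in any interval whose endpoints satisfy (A2).
\end{theorem}

The last sentence covers any data-driven choice of $\lambda$ within such an interval, for instance by the high-dimensional BIC.

\begin{remark}\label{sign}
Take $\be^*-\be_0$ along the $j$-th axis. Part ii) then shows that the outliers can give a null coefficient any value smaller in modulus than $\sigma_0B_\alpha(\eps)/\sqrt{\Sigma_{jj}}$, up to an arbitrarily small error. They can also reverse the sign of an active coefficient that stays below this bound by a fixed margin. This happens in all the stationary points in $\Theta_K$. By (\ref{sqrt}), no fixed $\alpha$ brings the bias below order $\sqrt\eps$. In contrast, the contamination term in the minimax error of sparse regression is of order $\eps$ (Gao, 2020).
\end{remark}

\section{Numerical illustration}

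Table \ref{tab} contains values of (\ref{eps}) and (\ref{B}). Among these choices, a small $\alpha$ protects the existence of the estimator at the price of a large bias.

\begin{table}[h]
\centering
\caption{Critical contamination and limiting maximum bias of the best local minimizer}\label{tab}
\begin{tabular}{c|c|ccc}
\hline
$\alpha$&$\eps_\alpha$&$B_\alpha(0.05)$&$B_\alpha(0.10)$&$B_\alpha(0.20)$\\
\hline
0.1&0.79&1.5&3.2&13\\
0.3&0.53&0.81&1.4&2.9\\
0.5&0.39&0.68&1.1&2.1\\
1&0.21&0.58&0.91&1.7\\
\hline
\end{tabular}
\end{table}

The weak signal setting of Castilla et al. (2020) has $\sigma_0=0.5$, $\Sigma_{jj}=1$, $\eps=0.1$ and active coefficients between $0.5$ and $1.5$. For these values the bound of Remark \ref{sign} is $0.68$ at their recommended $\alpha=0.3$, and $1.61$ at $\alpha=0.1$. Hence the sign of the smallest coefficient can be reversed in the first case, and that of any one coefficient in the second. This statement is asymptotic in $n$ and $p$, and it does not refer to the sample sizes of their simulations.

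\section{Conclusions}

In this paper we have found the limits, under Gaussian designs, of guarantees of the form ``some local minimizer of the RP criterion is close to the true parameter''. They extend to arbitrary contamination up to $\eps_\alpha$, with radius $B_\alpha(\eps)$. Neither constant can be improved in high dimension, so better starting points or selection rules cannot lower the worst-case bias below $B_\alpha(\eps)$.

Two quantitative questions remain open. The dimensions $p_0$ produced by our proofs are very large, and we have not determined $B_{\alpha,p}(\eps)$ for moderate $p$. Also, the proof of Theorem \ref{T3} i) gives no explicit bound, so we do not know whether a tower of height $p+O(1)$ is also an upper bound.

\appendix
\section{Supplementary material}

\subsection{Computation of the loss and of the estimating equations}\label{comp}

We standardize each observation by $(\bx,y)\mapsto(\bS^{-1/2}\bx,(y-\bx^T\be_0)/\sigma_0)$. Let $\mu$ be $\omega$ times the image of $H$, and denote
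\[
\tau^2=1+\|\bb\|^2,\quad q=\frac{h}{\sqrt{h^2+\tau^2}},\quad u=\frac{y-\bx^T\bb}{h},\quad m=\int w(u)\,d\mu,\quad S=\int u^2w(u)\,d\mu.
\]
The mean of $w(u)$ under the model is $q$. Therefore $L_G^\alpha$ is a negative constant multiple of the continuous function
\[
F(\bb,h)=h^{-\kappa}(q+m)=\tau^{-\kappa}f_m(q),\qquad f_m(q)=(q^{-2}-1)^{\kappa/2}(q+m),
\]
and we look for local maximizers of $F$. Let
\[
\chi(q)=\frac{q(1-\kappa-q^2)}{\kappa},\qquad \Lambda=\frac{q^3}{h^2}=\frac{q(1-q^2)}{\tau^2}.
\]
Since $h\partial_hq=q(1-q^2)$ and $\nabla_{\bb}q=-\Lambda\bb$, we have
\begin{equation}
h^{1+\kappa}\partial_hF=q(1-q^2)+S-\kappa(q+m)=\kappa(\chi(q)-m)+S.\label{eqh}
\end{equation}
For compactly supported $\mu$, the equation $\nabla_{\bb}F=\zero$ reads
\begin{equation}
\Lambda\bb=h^{-1}\int\psi(u)\bx\,d\mu.\label{eqb}
\end{equation}

The function $\chi$ increases strictly on $[0,q_c]$, where $q_c=(3+3\alpha)^{-1/2}$, and then decreases strictly to $\chi(1)=-1$. Its maximum is $\chi(q_c)=\eps_\alpha/(1-\eps_\alpha)$. Moreover, $f_m'(q)$ has the sign of $\chi(q)-m$.

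Suppose that $\eps<\eps_\alpha$. For $0\leq m\leq\omega$, let $q_m>q_c$ be the solution of $\chi(q_m)=m$, and define
\[
M(m)=\max_{q_c\leq q\leq1}f_m(q)=f_m(q_m),\qquad T(m)=\left(\frac{M(m)}{M(0)}\right)^{2/\kappa}.
\]
As a maximum of nondecreasing affine functions, $M$ is convex and nondecreasing, and so is $T$. The envelope theorem gives
\begin{equation}
T'(m)=\frac{2T(m)}{\kappa(q_m+m)}>0.\label{Tp}
\end{equation}
Since $\kappa(q_m+m)=q_m(1-q_m^2)$, the value $T(m)$ is proportional to $q_m^{2/\alpha}(1-q_m^2)^{3+2/\alpha}$. The substitution $t=1-(1+\alpha)q_\omega^2$ then gives $T(\omega)=1+B_\alpha(\eps)^2$. Finally, $T(0)=1$ and $T'(0)=2(1+\alpha)^{3/2}/\alpha$, which is smallest at $\alpha=2$. Together with convexity, this proves (\ref{sqrt}) and the statement after it.

\subsection{Two configurations of outliers}

\begin{lemma}[Chain]\label{chain}
Let $0<\delta\leq1/2$ and $a_1\geq a_0:=16\delta^{-4}$. There exist a finite-dimensional Euclidean space, a unit vector $\one$ in it, and a finitely supported probability $\pi$ on $\{\bxi:\langle\bxi,\one\rangle=1\}$ with the following property. Suppose that $a,\theta>0$ and
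\begin{equation}
\theta\bz=a\int\psi(u)\bxi\,d\pi,\qquad u=a(1-\langle\bxi,\bz\rangle).\label{ch}
\end{equation}
Then $\|\bz\|\leq1$, and $u\geq0$ on the support of $\pi$. If in addition $a_0\leq a\leq a_1$, then
\begin{enumerate}
\item[a)] $\theta\leq1/\delta$ implies $\int u^2w(u)\,d\pi\leq\delta$ and $\int w(u)\,d\pi\leq\|\bz\|^2+\delta$;
\item[b)] $\theta\leq2-\delta$ implies $\int w(u)\,d\pi\geq1-\delta$ and $\|\bz-\one\|^2\leq1-\|\bz\|^2\leq2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a rational $0<\ell\leq\delta w(a_1)^2/16$ and an integer $k\geq8a_1^2/(\delta\ell^2)$ such that $\ell k$ is an integer. For $\bz\in\R^k$ write $e_j=z_{j+1}-z_j$ for $1\leq j<k$, and $e_0=e_k=0$. We give $\R^k$ the Euclidean norm
\[
\|\bz\|^2=\frac1k\sum_jz_j^2+\ell^2k\sum_je_j^2.
\]
Let $\one=(1,\dots,1)$ and define $\bxi_j$ by $\langle\bxi_j,\bz\rangle=z_j$. The measure $\pi$ gives mass $(1-\delta/8)/k$ to each $\bxi_j$, and an additional mass $\delta/8$ to $\bxi_1$. With $u_j=a(1-z_j)$, Equation (\ref{ch}) becomes
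\begin{equation}
\theta\left(z_j/k-\ell^2k(e_j-e_{j-1})\right)=\pi(\{\bxi_j\})\,a\psi(u_j),\qquad j=1,\dots,k.\label{chj}
\end{equation}
If the largest $z_j$ exceeded $1$, the left side would be positive and the right side negative at that index. A negative smallest $z_j$ is excluded in the same way. Hence $0\leq z_j\leq1$ and $0\leq u_j\leq a$.

The inner product of (\ref{ch}) with $\one-\bz$ gives $\theta\langle\bz,\one-\bz\rangle=\int u^2w(u)\,d\pi\geq0$. Therefore $\|\bz\|\leq1$ and $\|\bz-\one\|^2\leq1-\|\bz\|^2$. The inner product with $\one$ gives $\int\psi(u)\,d\pi\leq\theta/a$. Since $u^3w(u)\leq2$, the Cauchy--Schwarz inequality yields
\begin{equation}
\int u^2w(u)\,d\pi\leq\sqrt{2\theta/a}.\label{small}
\end{equation}
Also, $w(u_j)-z_j^2\leq w(u_j)(1-z_j^2)\leq2\psi(u_j)/a\leq2/a$. Thus $\int w(u)\,d\pi\leq\|\bz\|^2+2/a+\delta/8$, and a) follows.

Now let $\theta\leq2-\delta$. We first show that the first point is fitted. The vector with coordinates $(1-(j-1)/(\ell k))_+$ has squared norm at most $2\ell$. We take its inner product with (\ref{ch}) and keep only the additional mass, since all the terms are nonnegative. This gives $(\delta/8)a\psi(u_1)\leq2\sqrt{2\ell}$. As $a\delta/8\geq2$, we obtain $u_1\leq\sqrt{2\ell}/w(a_1)$, and so
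\[
w(u_1)\geq1-u_1^2/2\geq1-\delta/16.
\]

Next we propagate the fit. Let $V(t)=\theta t^2/2-(1-\delta/8)w(a(1-t))$, so that $V''\geq-a^2$. For $j\geq2$, Equation (\ref{chj}) states that $V'(z_j)=\theta\ell^2k^2(e_j-e_{j-1})$. Let $z_i$ be the smallest coordinate. Taylor's formula at $z_2,\dots,z_i$ gives
\[
V(z_i)-V(z_1)\leq\theta\ell^2k^2\sum_{j=2}^i(e_j-e_{j-1})e_{j-1}+\frac{a^2}{2}\sum_je_j^2.
\]
The first sum is at most zero, because $e_ie_{i-1}\leq0$ and $\sum_{j=2}^{i-1}e_je_{j-1}\leq\sum_{j=1}^{i-1}e_j^2$. The last term is at most $a^2/(2\ell^2k)\leq\delta/16$. Therefore
\[
-w(u_i)\leq V(z_i)\leq\left(1-\frac\delta2\right)-\left(1-\frac\delta8\right)\left(1-\frac\delta{16}\right)+\frac\delta{16}\leq-\frac\delta4.
\]
Since $u_i$ is the largest residual, $w(u_j)\geq\delta/4$ for all $j$. It follows that $1-w(u_j)\leq u_j^2/2\leq2u_j^2w(u_j)/\delta$, and (\ref{small}) gives $\int(1-w(u))\,d\pi\leq\delta$. By a), $\|\bz\|^2\geq1-2\delta$, which completes b).
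\end{proof}

We shall use copies of the chain, called \emph{blocks}. Let $E_i\subset\R^p$ be a subspace of dimension $k$, and let $\bv_i\in E_i$ have $\|\bv_i\|^2=D_i>0$. We identify $E_i$ isometrically with the space of Lemma \ref{chain}, in such a way that $\bv_i=\sqrt{D_i}\,\one$. The block with mass $\nu_i$ and response $A$ is $\nu_i$ times the law of $(\bx,y)=(A\bxi/\sqrt{D_i},A)$ under $\pi$.

Suppose that the covariates in the rest of $\mu$ are orthogonal to $E_i$, and write the projection of $\bb$ on $E_i$ as $\sqrt{D_i}\,\bz_i$. Then (\ref{eqb}) implies that $\bz_i$ solves (\ref{ch}) with
\begin{equation}
a=A/h,\qquad \theta=\theta_i:=\Lambda D_i/\nu_i.\label{block}
\end{equation}

\begin{lemma}[Ladder]\label{ladder}
For every $\Gamma\geq10$ there is a compactly supported measure on $\R^2$, of mass at most $100\Gamma^3$, such that the integral $\Phi(t)$ of $w(y-xt)$ satisfies
\[
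\Phi'(t)>0\ \text{ for }t\leq0,\qquad \Phi'(t)\geq\min(1,1/t)\ \text{ for }0<t\leq\exp(\Gamma)/2.
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=w(\Gamma(1-t))$ and
\[
\Phi_0(t)=\int_1^{\exp(\Gamma)}\phi(t/c)\,c^{1/\Gamma-1}\,dc,\qquad \Phi(t)=4w(2-t)+45\Gamma^2\Phi_0(t).
\]
The corresponding mass is at most $4+90\Gamma^3$. For $t\leq1$ we have $\Phi_0'(t)\geq0$, so $\Phi'(t)\geq4\psi(2-t)$. This is positive, and it is at least $4\psi(2)>1$ on $[0,1]$.

Let $1\leq t\leq\exp(\Gamma)/2$. The range $t\leq c\leq t(1+1/\Gamma)$ shows that $\Phi_0(t)\geq w(1)\log(1+1/\Gamma)\geq1/(4\Gamma)$. Integration by parts gives
\[
t\Phi_0'(t)=\phi(t)-\exp(1)\,\phi(t\exp(-\Gamma))+\frac{\Phi_0(t)}{\Gamma}\geq\frac1{4\Gamma^2}-\exp\left(1-\frac{\Gamma^2}{8}\right)\geq\frac1{5\Gamma^2}.
\]
Since $t\psi(2-t)\geq-2$, we conclude that $t\Phi'(t)\geq9-8=1$.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem \ref{T1}}

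i) The true parameter has $q=q_0>q_c$ and $F\geq M(0)$. On the set $\{q\geq q_c,\ F\geq M(0)\}$ we have
\[
M(0)\leq\tau^{-\kappa}M(\omega),\qquad M(0)\leq h^{-\kappa}(1+\omega),\qquad h\geq q_c.
\]
This set is therefore compact. Hence $F$ attains its maximum over $\{q\geq q_c\}$, at a point with $\tau^2\leq T(\omega)$. If $q=q_c$ at that point, then (\ref{eqh}) is positive because $m\leq\omega<\chi(q_c)$. Increasing $h$ would increase both $q$ and $F$, which is impossible. So $q>q_c$, and the point is a local maximizer. It satisfies $h^2>q_c^2/(1-q_c^2)=1/(2+3\alpha)$.

ii) Here $F=\tau^{-\kappa}f_\omega(q)$, and $\chi(q)<\omega$ for all $q\neq q_c$. Thus $F$ is strictly decreasing in $h$ for every $\bb$.

\subsubsection{Proof of Theorem \ref{T2}}\label{pf2}

We prove slightly more. Given any $h_0>0$, and letting $p_0$ depend also on $h_0$, the conclusion will hold for every stationary point of $F$ with $h\geq h_0$, as well as for every local maximizer. The measure $\mu$ will consist of $N$ blocks on mutually orthogonal subspaces, with a common response $A\geq1$ and $\sum_iD_i=r^2$. After a rotation we have $\sum_i\bv_i=\bv$, so that $y=\bx^T\bv=A$ on the support of $\mu$.

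\emph{Step 1: the range of $h$.} At a stationary point, $u\geq0$ by Lemma \ref{chain}. Multiplying (\ref{eqb}) by $\bv-\bb$ and by $\bv$, we get
\[
S=\Lambda\bb^T(\bv-\bb),\qquad \int\psi(u)\,d\mu=h\Lambda\bb^T\bv/A.
\]
Since $S\geq0$, we have $\|\bb\|\leq r$, and then $S\leq r^2/h^2$. By (\ref{eqh}), $\chi(q)\geq-r^2/(\kappa h^2)$. On the other hand, $\chi(q)\to-1$ as $h\to\infty$, uniformly in $\|\bb\|\leq r$. Therefore $h\leq h_1$ for some $h_1=h_1(\alpha,r)\geq1$.

At a local maximizer we also have $(h\partial_h)^2F\leq0$. In view of (\ref{eqh}), this means that
\[
q(1-q^2)(1-\kappa-3q^2)+\int u^2(u^2-2-\kappa)w(u)\,d\mu\leq0.
\]
For $u\geq0$ the integrand is at least $(u^3-3u)\psi(u)\geq-2\psi(u)$. Moreover, $\int\psi(u)\,d\mu\leq hr^2q(1-q^2)$ and $q\leq h$. Hence $1-\kappa\leq3h^2+2hr^2$, which bounds $h$ from below in terms of $\alpha$ and $r$ only. After decreasing $h_0$, it is therefore enough to consider stationary points with $h_0\leq h\leq h_1$.

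\emph{Step 2: choice of the blocks.} Let $\rho\in(0,1)$ satisfy $T(\rho\omega)=1+r^2$. For $N\geq2$ we take $\delta=N^{-2}$, $A=a_0h_1$, $a_1=A/h_0$ and
\[
\nu_i=\nu:=\omega/N,\qquad D_i=T(\rho i\nu)-T(\rho(i-1)\nu),\qquad i=1,\dots,N.
\]
Then $a=A/h\in[a_0,a_1]$, and $D_i$ is nondecreasing in $i$. In the following, $o(1)$ refers to $N\to\infty$, uniformly over the stationary points under consideration.

\emph{Step 3: a bound for $\Lambda$.} For large $N$ we have $\theta_i\leq T'(\omega)\leq1/\delta$. Lemma \ref{chain} a) then gives $S\leq\omega\delta$ and $m\leq\nu\sum_i\|\bz_i\|^2+\omega\delta$. For a given value of $\sum_i\|\bz_i\|^2$, with all terms in $[0,1]$, the sum $\sum_iD_i\|\bz_i\|^2$ is smallest when the first terms are filled first. Since $T$ lies below its piecewise linear interpolation,
\[
\tau^2\geq1+\sum_iD_i\|\bz_i\|^2\geq T\Big(\rho\nu\sum_i\|\bz_i\|^2\Big)\geq T(\rho m)-o(1).
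\]
By (\ref{eqh}), $\chi(q)=m-o(1)$, and hence $q\leq q_m+o(1)\leq q_{\rho m}+o(1)$. The same equation gives $\Lambda\tau^2\leq\kappa(q+m)$. Thus
\[
\Lambda\leq\frac{\kappa(q_{\rho m}+m)}{T(\rho m)}+o(1).
\]

\emph{Step 4: all the blocks are fitted.} Consider a block with $i\leq m/\nu+2$. Then $D_i/\nu\leq\rho T'(\rho m)+o(1)$, and (\ref{Tp}) and (\ref{block}) give
\[
\theta_i\leq\frac{2\rho(q_{\rho m}+m)}{q_{\rho m}+\rho m}+o(1)\leq2-\frac{2(1-\rho)q_c}{1+\omega}+o(1).
\]
For large $N$, Lemma \ref{chain} b) applies to all these blocks, and each of them contributes at least $(1-\delta)\nu$ to $m$. Suppose that $N>m/\nu+2$. Then there are at least $m/\nu+1$ such blocks, so $m\geq(1-\delta)(m+\nu)$. This implies $\nu\leq\delta(m+\nu)\leq\delta(N+1)\nu<\nu$, a contradiction.

Therefore Lemma \ref{chain} b) applies to every block. By (\ref{eqb}), $\bb$ has no component orthogonal to all the blocks. We conclude that
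\[
\|\bb-\bv\|^2=\sum_iD_i\|\bz_i-\one\|^2\leq2\delta r^2\leq\eta^2
\]
for large $N$, and we take $p_0=Nk$. The limit of $B_{\alpha,p}(\eps)$ follows from this and Theorem \ref{T1}.

\subsubsection{Proof of Theorem \ref{T3}}

Now $h=\alpha^{-1/2}$ and $q=g(\|\bb\|)$. After multiplying the outliers by $\sqrt\alpha$, we have to maximize
\[
\overline F(\bb)=g(\|\bb\|)+\int w(y-\bx^T\bb)\,d\mu.
\]
Equations (\ref{eqb}) and (\ref{block}) hold with $h$ replaced by $1$ and $\Lambda=\Lambda_0(\|\bb\|^2)$, where $\Lambda_0(t)=\alpha(1+\alpha+\alpha t)^{-3/2}$. Note that $\eps<\overline\eps_\alpha$ is equivalent to $\omega<g(0)$. Mass placed at $\bx=\zero$ only adds a constant, so in the constructions it is enough to use mass at most $\omega$.

\medskip\noindent\emph{Proof of i).} Suppose that the statement fails. Then for each $n$ there is $\mu_n$ such that the corresponding $\overline F_n$ has no local maximizer of norm at most $n$. For each positive integer $j\leq n$, let $\bb_{n,j}$ maximize $\overline F_n$ over the ball of radius $j$. Necessarily $\|\bb_{n,j}\|=j$. Along a subsequence, $\bb_{n,j}\to\bb_j$ for every $j$. We shall move one of these points close to the origin while almost preserving the fit of the outliers.

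Any $p+2$ points of $\R^p$ are affinely dependent. Hence one of them is an affine combination of the others with coefficients in $[-1,1]$. For each set of $p+2$ indices $j$, listed in increasing order, record the position of one such point among the $\bb_{n,j}$. Along a further diagonal subsequence, this position is eventually independent of $n$. Ramsey's theorem states that a finite coloring of the $(p+2)$-subsets of $\mathbb N$ is constant on the subsets of some infinite set $I$. Thus the position is the same for all subsets of $I$. Consequently, on any fixed finite part of $I$ and for all large $n$, every affine function $u$ has the following property:
\begin{itemize}
\item[$(*)$] if $l\in I$ and $|u(\bb_{n,j})|\leq u_0$ for $p+1$ indices $j\in I$ below $l$ and for $p+1$ indices $j\in I$ above $l$, then $|u(\bb_{n,l})|\leq(p+1)u_0$.
\end{itemize}

Let $W$ be a subspace of minimal dimension such that the distance from $\bb_j$ to $W$ is bounded, say by $C$, on an infinite subset of $I$. We replace $I$ by that subset and denote by $P$ the orthogonal projection on $W$. For each $j\in I$, the symmetric convex hull of $\{P(\bb_l-\bb_j):l\in I,\ l>j\}$ is the whole of $W$. Indeed, otherwise a nonzero linear functional on $W$ would be bounded on this hull, and its kernel would contradict the minimality of $W$.

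Choose $u_0>0$, and then $\gamma\in(0,1)$ and an integer $N$, such that
\begin{equation}
\omega\left(w(u_0)+\gamma(p+2)u_0+\frac{2(p+1)}{N}\right)<\frac{g(3C+1)}{2}.\label{choice}
\end{equation}
By the previous paragraph we can choose successively finite sets $J_1,\dots,J_N\subset I$, each lying entirely above the preceding one, with the following properties. Their smallest elements $j_i$ satisfy $g(j_i)<g(3C+1)/2$, and
\[
P\bb_{j_i}=\sum_{l\in J_i}c_lP(\bb_l-\bb_{j_i})\qquad\text{with}\qquad\sum_{l\in J_i}|c_l|\leq\gamma.
\]
Define $\bb'_{n,i}=\bb_{n,j_i}-\sum_{l\in J_i}c_l(\bb_{n,l}-\bb_{n,j_i})$. Its limit is orthogonal to $W$ and has norm at most $3C$. Hence $\|\bb'_{n,i}\|\leq3C+1<j_i$ for large $n$.

Fix such an $n$ and any $(\bx,y)$, and let $u(\bb)=y-\bx^T\bb$. Call $i$ active if $|u(\bb_{n,j_i})|\leq u_0$. For every active $i$, except the first $p+1$ and the last $p+1$ of them, $(*)$ applies to all $l\in J_i$. For these $i$ we get $|u(\bb'_{n,i})-u(\bb_{n,j_i})|\leq\gamma(p+2)u_0$. For inactive $i$ we have $w(u(\bb_{n,j_i}))\leq w(u_0)$. Since $w$ is $1$-Lipschitz with values in $[0,1]$,
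\[
\frac1N\sum_{i=1}^N\left[w(u(\bb_{n,j_i}))-w(u(\bb'_{n,i}))\right]\leq w(u_0)+\gamma(p+2)u_0+\frac{2(p+1)}{N}.
\]
We integrate with respect to $\mu_n$ and use (\ref{choice}), together with $g(\|\bb'_{n,i}\|)-g(j_i)>g(3C+1)/2$. It follows that $\overline F_n(\bb'_{n,i})>\overline F_n(\bb_{n,j_i})$ for some $i$. This contradicts the definition of $\bb_{n,j_i}$.

\medskip\noindent\emph{Proof of ii).} We have $\overline F(\zero)\geq g(0)>\omega$ and $\overline F(\bb)\leq g(\|\bb\|)+\omega$. So a global maximizer exists, and it satisfies $g(\|\bb\|)\geq g(0)-\omega$. The lower bound is a consequence of the following claim.

\emph{Claim.} Let $R>0$ and $\omega'>g(0)-g(R)$. There is a finitely supported measure of mass at most $\omega'$, with covariates in a finite-dimensional space $E$, for which the projection on $E$ of every stationary point has norm at least $R$. This remains true after adding any compactly supported measure with covariates orthogonal to $E$.

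To prove it, choose $R'>R$ and $\gamma>0$ with $(1+\gamma)(g(0)-g(R'))<\omega'$. We take $N$ orthogonal blocks with $\delta=1/N$, $A=a_1=a_0$ and
\[
D_i=D:=R'^2/N,\qquad \nu_i=(1+\gamma)D\Lambda_0((i-1)D)/2.
\]
Their total mass is a Riemann sum which tends to $(1+\gamma)(g(0)-g(R'))$. Suppose that $\|\bz_j\|^2\geq1-2\delta$ for all $j<i$. Then $\|\bb\|^2\geq(1-2\delta)(i-1)D$, and for large $N$,
\[
\theta_i=\frac{2\Lambda_0(\|\bb\|^2)}{(1+\gamma)\Lambda_0((i-1)D)}\leq\frac{2(1-2\delta)^{-3/2}}{1+\gamma}\leq2-\delta.
\]
Lemma \ref{chain} b) gives $\|\bz_i\|^2\geq1-2\delta$. By induction, the squared norm of the projection is at least $(1-2\delta)R'^2$, which exceeds $R^2$ for large $N$.

\medskip\noindent\emph{Proof of iii).} Choose $R_0\geq5^{20}$ with $200\alpha^{-1/2}R_0^{-1/4}\leq\omega-g(0)$. We apply the claim with $R=R_0$ and $\omega'=g(0)$, and let $p_0=\dim E$. Define
\[
\Gamma_j=R_j^{1/4},\qquad R_{j+1}=R_j\exp(\Gamma_j)/2.
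\]
Then $R_{j+1}\geq16R_j$ and $R_{j+1}^{1/5}\geq\exp(R_j^{1/5})$, so that $R_j\geq\tow(j)$.

Let $t_j$, $0\leq j<p-p_0$, be the coordinates of $\bb$ in an orthonormal basis of $E^\perp$, and let $\Phi^{(j)}$ be the function of Lemma \ref{ladder} for $\Gamma=\Gamma_j$. On the $j$-th axis we place the outliers that contribute $\alpha^{-1/2}R_j^{-1}\Phi^{(j)}(t_j/R_j)$ to $\overline F$. Their total mass is at most $100\alpha^{-1/2}\sum_jR_j^{-1/4}\leq\omega-g(0)$.

Suppose that the coordinates other than $t_j$ have norm at least $R_j$. For $t_j>0$,
\[
\Lambda t_j<\frac{\alpha^{-1/2}}{R_j^2+t_j^2}\leq\alpha^{-1/2}R_j^{-2}\min(1,R_j/t_j).
\]
By Lemma \ref{ladder}, $\partial\overline F/\partial t_j>0$ for all $t_j\leq R_{j+1}$. Starting from the claim, we deduce by induction that every stationary point has $t_j>R_{j+1}$ for all $j$. Hence $\|\bb\|\geq R_{p-p_0}\geq\tow(p-p_0)$.

\subsubsection{Proof of Theorem \ref{T4}}

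Let $\bD=\be-\be_0$, and let $\widehat q$ be the average of $w(u)$ over the $n_0$ clean observations. We define $m$ and $S$ from the measure $\mu_n$ that gives mass $1/n_0$ to each standardized outlier. Its total mass tends to $\omega$. The loss in (\ref{Q}) is $-C_n\widehat F$, where $\widehat F=h^{-\kappa}(\widehat q+m)$ and $C_n$ converges to a positive constant.

\emph{Uniform convergence.} For fixed $R>1$ let
\[
\mathcal D_R=\{\bD:\|\bD\|\leq R,\ \lambda\|\bD_{\mathcal N}\|_1\leq R\}.
\]
We claim that, uniformly in $\bD,\bD'\in\mathcal D_R$ and $1/R\leq h\leq R$,
\begin{equation}
|\widehat q-q|+|\partial_h(\widehat q-q)|+|\bD'^T\nabla_{\be}(\widehat q-q)|=o_P(1).\label{unif}
\end{equation}
By (A1) and (A2),
\[
W_n:=\mathbb E\sup_{\bD\in\mathcal D_R}\bX^T\bD=O(\sqrt s+\sqrt{\log p}/\lambda)=o(\sqrt n).
\]
The function $w$ is bounded and Lipschitz, and a normalized Rademacher sum of the $\bX_i$ has the law of $\bX$. Hence, for fixed $h$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give $\mathbb E\sup_{\mathcal D_R}|\widehat q-q|=O((1+W_n)/\sqrt n)$. The first two derivatives of $\widehat q-q$ in $h$ are bounded, so this convergence is uniform in $h$.

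Let $\mathbb X$ be the clean design matrix. Chevet's inequality (Vershynin, 2018, Section 8.7) gives $\mathbb E\sup_{\mathcal D_R}\|\mathbb X\bD'\|=O(\sqrt n+W_n)$. Therefore the second derivatives of $\widehat q-q$ in the directions $\bD'$ are uniformly $O_P(1)$. Now (\ref{unif}) follows from the convergence of the values for $2R$, and from the inequality $|f'(0)|\leq2\sup|f|/t+t\sup|f''|/2$ on $[0,t]$ with $t$ small.

\emph{The penalty.} By (C1), $p_\lambda'$ is nonincreasing and at most $\lambda$. It is at least $\lambda/2$ on $(0,\lambda/2]$, and it vanishes beyond $a_*\lambda$. For large $n$, if $j\in\mathcal S$ and $|\beta_j|<a_*\lambda$, then $|\Delta_j|\geq d_n$. Consequently, for bounded $\|\bD\|$,
\begin{equation}
\sum_{j\in\mathcal S}\Big(|\zeta_j\Delta_j|+\big|p_\lambda(|\beta_j|)-p_\lambda(|\beta_{0j}|)\big|\Big)\leq\left(\frac{\lambda}{d_n}+\frac{a_*\lambda^2}{d_n^2}\right)\|\bD\|^2=o(1).\label{P1}
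\end{equation}
For $j\in\mathcal N$, by considering the cases $|\Delta_j|\leq\lambda/2$ and $|\Delta_j|>\lambda/2$, we get
\begin{equation}
0\leq\zeta_j\Delta_j\leq p_\lambda(|\Delta_j|),\qquad \lambda|\Delta_j|\leq2\zeta_j\Delta_j+2\Delta_j^2.\label{P2}
\end{equation}

\medskip\noindent\emph{Proof of i).} Define $h_2$ by $h_2^{-\kappa}(1+\omega)=M(0)/2$. We minimize $Q_{n,\lambda}^\alpha$ over the compact set
\[
\{\|\bb\|\leq B_\alpha(\eps)+1,\ q\geq q_c,\ h\leq h_2\}.
\]
This set contains the true parameter, it is contained in some $\Theta_{K_0}$, and $\widehat F$ is bounded on it. Comparing the minimizer with the true parameter and using (\ref{P1}), we obtain
\[
C_n\big(\widehat F(\bb,h)-\widehat F(\zero,\alpha^{-1/2})\big)\geq\sum_{j\in\mathcal N}p_\lambda(|\Delta_j|)-o(1).
\]
By (\ref{P2}), $\bD\in\mathcal D_R$ for a fixed $R$. Then (\ref{unif}) gives
\[
M(0)-o_P(1)\leq\widehat F(\bb,h)\leq\min\{\tau^{-\kappa}M(\omega),\ h^{-\kappa}(1+\omega)\}+o_P(1).
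\]
Hence $\|\bb\|\leq B_\alpha(\eps)+o_P(1)$, and $h<h_2$ with probability tending to one. If $q=q_c$, then (\ref{eqh}) and (\ref{unif}) give $h^{1+\kappa}\partial_h\widehat F\geq\kappa(\chi(q_c)-\omega)-o_P(1)$. Since the penalty does not depend on $h$, a positive derivative contradicts minimality. So, with probability tending to one, no constraint is active and we have a local minimizer. None of the error terms depends on the values of the outliers.

\medskip\noindent\emph{Proof of ii).} Fix a dimension $p_1$ that is at least the number of coordinates in which $\be^*$ and $\be_0$ differ, and large enough for Section \ref{pf2} with $h_0=1/K$ and accuracy $\eta/2$. Let $J$ be a set of $p_1$ coordinates containing those coordinates, and let $E=\bS^{1/2}\R^J$. We embed the configuration $\mu$ of Section \ref{pf2} isometrically in $E$, with target $\bv$. The outliers are placed at its atoms, with frequencies such that $\mu_n\to\mu$.

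At a stationary point, $\bze=C_n\nabla_{\be}\widehat F$. Each standardized observation satisfies
\[
\bD^T\nabla_{\be}w(u)=\psi(u)(y/h-u)\leq|y|/h.
\]
The average of $|y|$ is bounded by a constant with probability tending to one. On that event $\bze^T\bD$ is bounded above on the stationary points in $\Theta_K$. By (\ref{P1}) and (\ref{P2}), all of them have $\bD\in\mathcal D_R$ for a fixed $R$.

Write $\bb=\bb'+\bb''$ with $\bb'\in E$ and $\bb''\perp E$, and correspondingly $\bD=\bD'+\bD''$. The vector $\bD'$ is bounded and supported on $J$. After enlarging $R$, the set $\mathcal D_R$ contains $\bD''$ and the coordinate vectors. By (\ref{P1}), (\ref{P2}) and $\lambda\to0$, we have $\bze^T\bD''=\bze^T\bD-\bze^T\bD'\geq-o(1)$. The residuals of the outliers do not depend on $\bb''$, so (\ref{unif}) gives
\[
\bze^T\bD''=-C_nh^{-\kappa}\Lambda\|\bb''\|^2+o_P(1).
\]
Therefore $\|\bb''\|=o_P(1)$. We now use the stationarity equations for $h$ and for the coordinates in $J$, where $|\zeta_j|\leq\lambda\to0$. They show that the gradient at $(\bb',h)$ of the fixed function $F$ on $E\times(0,\infty)$ is $o_P(1)$, uniformly over the stationary points. By Section \ref{pf2} and compactness, this gradient is bounded away from zero on the part of $\Theta_K$ where $\|\bb'-\bv\|\geq3\eta/4$. This proves ii).

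\medskip\noindent\emph{Proof of iii).} As in ii), with probability tending to one all the stationary points in $\Theta_K$ have $\bD\in\mathcal D_R$. For them, $h^{1+\kappa}\partial_h\widehat F\leq\kappa(\chi(q_c)-\omega)+o_P(1)$. Since $\chi(q_c)<\omega$, this contradicts stationarity.

Finally, let $\lambda$ range over an interval. We define $\mathcal D_R$ with its lower endpoint and bound the terms $o(1)$ with its upper endpoint. The outliers do not depend on $\lambda$, so all the statements hold simultaneously.

\begin{thebibliography}{99}
\bibitem{a} Berrendero, J. R., Mendes, B. V. M. and Tyler, D. E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. \emph{Ann. Statist.} 35, 13--40.
\bibitem{b} Castilla, E., Ghosh, A., Jaenada, M. and Pardo, L. (2020). On regularization methods based on R\'enyi's pseudodistances for sparse high-dimensional linear regression models. arXiv:2007.15929.
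\bibitem{c} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.} 99, 2053--2081.
\bibitem{d} Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.
\bibitem{e} Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2025). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.
\bibitem{f} Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.
\bibitem{g} Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88, 865--873.
\bibitem{h} Kawashima, T. and Fujisawa, H. (2017). Robust and sparse regression via $\gamma$-divergence. \emph{Entropy} 19, 608.
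\bibitem{i} Kudekar, S., Richardson, T. and Urbanke, R. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory} 57, 803--834.
\bibitem{j} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{k} Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 866--896.
\bibitem{l} Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. \emph{Ann. Statist.} 17, 1608--1630.
\bibitem{m} Nikai, S. and Muroya, S. (2026). The $\gamma$-lasso for sparse precision matrix estimation: existence and finite sample breakdown points. arXiv:2612.18593.
\bibitem{n} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{o} Wang, X., Jiang, Y., Huang, M. and Zhang, H. (2013). Robust variable selection with exponential squared loss. \emph{J. Amer. Statist. Assoc.} 108, 632--643.
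\bibitem{p} Yedla, A., Jian, Y.-Y., Nguyen, P. S. and Pfister, H. D. (2014). A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Trans. Inform. Theory} 60, 6943--6965.
\bibitem{q} Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Ann. Statist.} 21, 1824--1842.
\bibitem{r} Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
\end{thebibliography}

\end{document}
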